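\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bh}{\widehat B}
\newcommand{\Bt}{\widetilde B}
\newcommand{\kh}{\widehat\kappa}
\newcommand{\Succ}{\mathcal{S}_n}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}

\begin{document}

\title{The Sharp Threshold for Exact Botnet Localization in Sparse Random Geometric Networks}
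\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a botnet hidden in a random geometric network can be recovered exactly. Of the $n$ vertices, $n-k$ are uniform points on a torus of fixed dimension, joined by a distance threshold with edge probability $p\to0$. The other $k$ are bots, which form each of their edges independently with probability $p$. Di Persio, Bet, and Outaleb recovered the bots exactly when $k=o(n)$ and $np/\log n\to\infty$. We prove that exact recovery is possible if and only if $(n-k)p-\log\min\{k,n-k\}\to\infty$. This holds for all $1\leq k\leq n-n^{1-\delta}$, where $\delta>0$ depends only on the dimension, so the bots may form any fixed fraction of the network. A single rule attains the threshold. It is not given the positions, the dimension, $p$, or $k$, and it runs in polynomial time with high probability. We also compute the limit of the optimal success probability in the critical window. Below the threshold, for diverging degree and $k/n$ bounded away from one, the same rule attains the minimax expected number of label errors, which is asymptotic to $\min\{k,n-k\}(1-p)^{n-k}$. The rule exposes a bot through a packing constraint at one of its neighbors, so a single edge to a typical genuine vertex is enough.
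\end{abstract}

\maketitle

\section{Introduction}
In a random geometric graph, vertices are random points and edges join pairs that are close \cite{gilbert,penrose}. The geometry leaves traces even when the points are hidden. Nearby vertices share many neighbors, and no vertex has many neighbors that are pairwise non-adjacent. A vertex that chooses its edges without regard to distance may therefore be recognized from the graph alone.

Bet, Bogerd, Castro, and van der Hofstad turned this observation into a statistical problem \cite{bet}. In their model, $k=o(n)$ of the $n$ vertices are bots, whose edges are independent and have the same probability $p$ as a geometric edge. They showed that a botnet can be detected exactly when $npk\to\infty$. They also estimated it by thresholding the largest independent set in each neighborhood, which they call an isolated star. When $np\to\infty$ and $k$ is known, this estimator makes $o(k)$ errors in expectation, under extra restrictions on $p$ if $npk\geq n^{1-o(1)}$. This guarantee implies exact recovery only for bounded $k$.

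Di Persio, Bet, and Outaleb obtained exact recovery for every $k=o(n)$ by thresholding the local clustering coefficient \cite{dipersio}. They assume that the expected degree is known and is of larger order than $\log n$, and they point out that this condition is only shown to be sufficient. We know of no stronger exact-recovery result for a general growing botnet.

We find the necessary and sufficient condition. For $1\leq k\leq n-n^{1-\delta}$, it is
$$
(n-k)p-\log\min\{k,n-k\}\longrightarrow\infty.
$$
When the bots are a minority, this says that with high probability every bot has at least one genuine neighbor. For example, a botnet of size $n^\beta$, $0<\beta<1$, becomes recoverable at expected degree $\beta\log n$.

Just above this threshold there can be many bots of degree one. Such a bot has the same degree, clustering coefficient, and isolated star as a genuine vertex of degree one. We therefore look at its neighbor. A triangle count first produces a set of trusted vertices that contains no bot. A typical trusted vertex is the center of a trusted induced star with as many leaves as the geometry permits. A vertex that adds one more leaf to such a star cannot be genuine. This last step is deterministic, so it creates no false positives, however slowly the degree grows.

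Several ingredients have precedents. The bound on induced stars, and isolated bots as an obstruction to inference, appear in \cite{bet}. Packing constraints were used earlier to detect wormholes in wireless networks \cite{maheshwari}. Triangles are the signal in \cite{dipersio}, and common-neighbor and clique filters have been applied to other perturbed geometric graphs \cite{parthasarathy,galhotra,kahle}. The Poisson limit for isolated vertices is classical \cite{penrose}, and symmetry among isolated vertices is a familiar source of lower bounds; see \cite{fernandez} for a recent instance. Sharp recovery thresholds are known for geometric community models with observed positions \cite{gaudio}. Detection of a high-dimensional geometric subgraph inside an Erd\H{o}s--R\'enyi graph is studied in \cite{bok,silber}. The new step here is to expose a bot as a leaf of an extremal star, and to show that the bots missed in this way are, to first order, those with no genuine neighbor.

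The threshold is Theorem \ref{thm:threshold}, and it is attained by a rule whose only input is the graph. Theorem \ref{thm:window} gives the optimal success probability in the critical window. Theorem \ref{thm:loss} gives the minimax number of errors below the threshold, including the leading constant. It also yields the $o(k)$ guarantee of \cite{bet} without the extra restrictions on $p$. Proposition \ref{prop:large} extends the threshold, to first order, to all $k\leq n-n^\varepsilon$.

\section{Main results}
Fix $d\geq2$ and put $V=\{1,\ldots,n\}$. Let $X_1,\ldots,X_n$ be independent and uniform on $\TT^d=\RR^d/\ZZ^d$, with the distance induced by the Euclidean norm. Let $p=p_n\in(0,1)$ tend to zero, and define $r$ by $p=\theta_dr^d$, where $\theta_d$ is the volume of the unit ball. We always take $n$ large. In particular $r<1/10$, and a ball of radius $r$ has volume $p$.

The botnet is a set $B\subset V$ of deterministic size $k=k_n$. The other vertices are genuine. In the observed graph $G$, two genuine vertices are adjacent when their positions are at distance at most $r$. Each pair containing a bot is an edge with probability $p$, independently of everything else. We write $P_B$ and $\Exp_B$ for this law and its expectation, and $P_0$ for the case $B=\varnothing$. Set
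$$
\begin{gathered}
m=n-k,\qquad \mu=(n-1)p,\qquad \nu=mp,\\
q=(1-p)^m,\qquad \Lambda=\min\{k,m\}\,q.
\end{gathered}
$$
Thus $\mu$ is the expected degree, $\nu$ is the expected number of genuine neighbors of a bot, and $e^{-2\nu}\leq q\leq e^{-\nu}$. Implicit constants may depend on $d$ and on other fixed parameters.

The optimal success probability and the minimax loss are
$$
\begin{aligned}
\Succ&=\sup_{\Bt}\min_{|B|=k}P_B(\Bt=B),\\
\Loss&=\inf_{\Bt}\max_{|B|=k}\Exp_B|\Bt\mathbin{\triangle}B|.
\end{aligned}
$$
Here $\Bt\subset V$ ranges over all estimators based on $G$. They may be randomized and may depend on $d$, $p$, and $k$.

Call a vertex \emph{detached} if it has no genuine neighbor. Let $D$ be the set of detached vertices, and put
$$
A=|D\cap B|,\qquad A'=|D\setminus B|.
$$
These two counts will determine both $\Succ$ and $\Loss$. The estimates for $A'$ below are standard \cite{penrose}; we prove them in the form that we need.

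\begin{lemma}[Detached vertices]\label{lem:detached}
Let $1\leq k\leq n-1$. Then $A$ and $A'$ are independent, $A\sim\Bin(k,q)$, and
$$
\begin{gathered}
\Exp_BA'=(1+o(1))mq,\\
\Var_B(A')=o(m^2q^2)+O(mq).
\end{gathered}
$$
If $m\to\infty$ and $mq\to\lambda\in(0,\infty)$, then $A'$ converges in law to a Poisson variable with mean $\lambda$.
\end{lemma}

\begin{proof}
The count $A$ depends only on the edges between bots and genuine vertices, and $A'$ depends only on the positions. This gives independence and the law of $A$. Also $\Exp_BA'=m(1-p)^{m-1}$.

We use the inequality $1-yp\leq(1-p)^y$ for $y\geq1$. Two genuine vertices at distance greater than $2r$ are both detached with conditional probability $(1-2p)^{m-2}$. Their distance lies in $(r,2r]$ with probability at most $2^dp$. In that case the conditional probability is at most $(1-3p/2)^{m-2}$, by Lemma \ref{app:union}. Hence
$$
\Exp_B[A'(A'-1)]\leq(1+o(1))\bigl(m^2q^2+2^dmq\,\nu q^{1/2}\bigr).
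$$
Since $\nu q^{1/2}\leq\nu e^{-\nu/2}\leq1$, the variance bound follows.

Now let $m\to\infty$ and $mq\to\lambda$. Then $\nu\to\infty$, $\nu=O(\log m)$, and $mp^2\to0$. Fix $j$ genuine vertices, and link two of them when their distance is at most $2r$. With probability $1-O(p)$ there are no links. All $j$ vertices are then detached with conditional probability
$$
(1-jp)^{m-j}=(1+o(1))q^j.
$$
For $l<j$, the links form exactly $l$ components with probability $O(p^{j-l})$, by a union bound over spanning forests. If the $j$ vertices are also pairwise non-adjacent, their balls cover volume at least $(l+1/2)p$. Indeed, balls in different components are disjoint, and Lemma \ref{app:union} applies within some component. This case contributes
$$
O\bigl(m^jp^{j-l}q^{l+1/2}\bigr)
=O\bigl((mq)^l\nu^{j-l}e^{-\nu/2}\bigr)=o(1)
$$
to the $j$th factorial moment of $A'$. That moment therefore tends to $\lambda^j$, which proves the Poisson limit.
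\end{proof}

\paragraph{The localization rule.}
An \emph{induced star with $j$ leaves} is a vertex, called its center, together with $j$ pairwise non-adjacent neighbors. Let $\Delta$ be the maximum degree of $G$, and put
$$
s=\frac{\Delta^2}{n}+\frac{\Delta}{n^{1/3}}+30.
$$
The estimator $\Bh$ is computed in three steps.
\begin{enumerate}
\item Let $K$ be the set of endpoints of the edges that lie in at least $s$ triangles. These are the \emph{trusted} vertices.
\item Let $\kh$ be the largest number of leaves of an induced star contained in $K$, with $\kh=0$ if $K$ is empty. Put $v$ in the set $F$ if $v$ is a leaf of an induced star with $\kh+1$ leaves whose other vertices all lie in $K$.
\item Let $I$ be the set of isolated vertices of $G-F$. Return
$$
\Bh=\begin{cases}F,&|F|\leq n/2,\\ F\cup I,&|F|>n/2.\end{cases}
$$
\end{enumerate}
The third step matters only when the bots are a majority. The rule commutes with relabeling, so its performance is the same for all botnets of a given size.

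We first analyze the trusted set.

\begin{lemma}[Trusted vertices]\label{lem:trusted}
Assume $k\geq0$, $m\geq n^{3/4}$, and $\nu\to\infty$. There is a deterministic sequence $h=o(\nu)$ such that the following hold with probability $1-O(n^{-3})$.
\begin{enumerate}
\item[(i)] No bot is trusted.
\item[(ii)] Any two adjacent genuine vertices with at least $h$ common genuine neighbors are trusted.
\item[(iii)] Any bot and any genuine vertex have fewer than $h$ common genuine neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=pn^{2/3}$ and $h=\nu p+2w+31$. Since $w/\nu\leq n^{-1/12}$, we have $h=o(\nu)$.

Each degree has law $\Bin(n-1,p)$. For a pair of vertices, condition on the positions of its genuine members. The other vertices are then common neighbors of the pair independently of each other. This gives the laws of three counts. A pair containing a bot has $\Bin(n-2,p^2)$ common neighbors. A genuine pair has $\Bin(k,p^2)$ common bot neighbors. A bot and a genuine vertex have $\Bin(m-1,p^2)$ common genuine neighbors. By Lemma \ref{app:binomial} and a union bound, with probability $1-O(n^{-3})$ every degree and every such count is within $4\sqrt{a\log n}+4\log n$ of its mean $a$. We work on this event.

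Suppose that $p\leq n^{-3/5}$. Then $\Delta\leq2np+8\log n$, so
$$
30\leq s\leq2w+30+o(1)\leq h.
$$
This gives (ii). A given pair containing a bot has at least $30$ common neighbors with probability at most $(np^2)^{30}\leq n^{-6}$. Outside a further event of probability at most $n^{-4}$, (i) and (iii) follow.

Suppose that $p>n^{-3/5}$. Then
$$
\sqrt{np^2\log n}+\log n=o(w),
$$
so the three counts equal $np^2+o(w)$, $kp^2+o(w)$, and $mp^2+o(w)$, uniformly over pairs. Moreover $\Delta=np+O(\sqrt{np\log n})$, and hence
$$
s=np^2+(1+o(1))w.
$$
The first count is below $s$, which gives (i). The third is below $h$, which gives (iii). A pair as in (ii) has at least
$$
h+kp^2-o(w)\geq np^2+(2-o(1))w\geq s
$$
common neighbors, so it is trusted.
\end{proof}

Let $\kappa$ be the largest number of points in the closed unit ball of $\RR^d$ whose pairwise distances all exceed one. This is a strict version of the kissing number used in \cite{bet}. Strictness makes an extremal configuration stable under small perturbations. By Lemma \ref{app:packing}, we can fix $\eta\in(0,1)$ and $z_1,\ldots,z_\kappa\in\RR^d$ with
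\begin{equation}\label{eq:packing}
\|z_a\|\leq1-\eta,\qquad \|z_a-z_{a'}\|>1+2\eta\quad(a\neq a').
\end{equation}

Partition the torus into $M=\lceil\sqrt d/(\eta r)\rceil^d$ equal cubes, called cells. Each has diameter at most $\eta r$. The mean number $t=m/M$ of genuine vertices in a cell satisfies
$$
\frac t\nu\longrightarrow\gamma=\frac{\eta^d}{d^{d/2}\theta_d}\in(0,1].
$$
Define two constants, depending only on $d$, by
$$
c=\frac{\gamma}{30},\qquad \delta=\frac c8.
$$
A cell is \emph{full} if it contains at least $t/2$ genuine vertices. Two cells are \emph{close} if the distance between them is at most $r$. Each cell is close to at most $L=L(d)$ cells, itself included. A genuine vertex is \emph{good} if every cell close to its own is full. Let $N$ be the number of genuine vertices that are not good.

Given the positions, a bot has no good neighbor with probability $q(1-p)^{-N}$. We therefore need an exponential moment of $N$.

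\begin{lemma}\label{lem:good}
Assume $k\geq0$, $m\geq n^{3/4}$, and $\nu\to\infty$. For all large $n$,
$$
\Exp_B(1-p)^{-2N}\leq1+e^{-c\nu},\qquad P_B(N=m)\leq n^{-3}.
$$
\end{lemma}

\begin{proof}
Let $n_Q\sim\Bin(m,1/M)$ be the number of genuine vertices in the cell $Q$. Define
$$
f(x)=2tL\,\one\{x<t/2\},\qquad g(x)=x\,\one\{x>2t\}.
$$
A vertex counted by $N$ lies either in a cell with more than $2t$ vertices, or in a cell with at most $2t$ vertices that is close to a non-full cell. Thus
$$
N\leq\sum_Qf(n_Q)+\sum_Qg(n_Q).
$$
Let $0<u\leq u_0=1/(400L)$. Since $t\to\infty$, the following estimates hold for large $n$, uniformly in $u$. Lemma \ref{app:binomial} and the inequality $e^y-1\leq ye^y$ give
$$
\Exp_Be^{2uf(n_Q)}-1\leq4utL\,e^{t/100}e^{-t/8}\leq ue^{-t/10}.
$$
For $x>2t$,
$$
e^{2ux}-1\leq2uxe^{2ux}\leq ue^{x/10}\leq ue^{3x/5-t}.
$$
As $e^{3/5}<1.9$, it follows that
$$
\Exp_Be^{2ug(n_Q)}-1\leq u\exp\{t(e^{3/5}-2)\}\leq ue^{-t/10}.
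$$
Both $f$ and $g$ are monotone. Separate the two sums by the Cauchy--Schwarz inequality and apply Lemma \ref{app:na} to each. This gives
$$
\Exp_Be^{uN}\leq\exp(uMe^{-t/10})\leq\exp(ume^{-2c\nu}),
$$
where we used $M\leq m$ and $t/10=(3+o(1))c\nu$.

Take $u=3p$. The first claim follows from $(1-p)^{-2}\leq e^{3p}$ and $\exp(3\nu e^{-2c\nu})\leq1+e^{-c\nu}$. With $u=u_0$, Markov's inequality gives $P_B(N=m)\leq e^{-u_0m/2}\leq n^{-3}$.
\end{proof}

Let $U$ be the set of bots with no good neighbor. It contains $D\cap B$. The next result shows that one good neighbor exposes a bot.

\begin{proposition}[Extremal-star certificate]\label{prop:star}
Assume $k\geq0$, $m\geq n^{3/4}$, and $\nu\to\infty$. There is an event $\calG$ of probability $1-O(n^{-3})$ on which $\kh=\kappa$ and
$$
B\setminus U\subset F\subset B\setminus D.
$$
\end{proposition}

\begin{proof}
Let $\calG$ be the event that $N<m$ and that (i)--(iii) of Lemma \ref{lem:trusted} hold. Since $h=o(\nu)$, we may assume $t/2\geq h+2$. The vertices in a cell form a clique. By (ii), every vertex in a full cell is trusted.

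Let $i$ be a good vertex, and let $Q_a$ be the cell containing $X_i+rz_a$. The cell of $i$ and all the cells $Q_a$ are full. By \eqref{eq:packing}, every point of $Q_a$ is within distance $(1-\eta)r+\eta r=r$ of $X_i$. For $a\neq a'$, the points $X_i+rz_a$ and $X_i+rz_{a'}$ are at torus distance $r\|z_a-z_{a'}\|$, because $2r<1/2$. Hence every point of $Q_a$ is at distance greater than $r$ from every point of $Q_{a'}$. Any choice of vertices $j_a\neq i$ in $Q_a$, for $1\leq a\leq\kappa$, therefore gives an induced star in $K$ with center $i$ and $\kappa$ leaves.

A good vertex exists, so $\kh\geq\kappa$. By (i) and Lemma \ref{app:packing}, $\kh\leq\kappa$.

Let $b\in B\setminus U$, and take $i$ to be a good neighbor of $b$. Every neighbor of $b$ in $Q_a$ other than $i$ is a common genuine neighbor of $b$ and $i$. By (iii) there are fewer than $h$ of these, while $Q_a$ contains at least $h+2$ vertices. We can thus choose every $j_a$ non-adjacent to $b$. Then $b,j_1,\ldots,j_\kappa$ are the leaves of an induced star with center $i$, so $b\in F$.

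Conversely, let $v\in F$. It is a leaf of an induced star with $\kappa+1$ leaves whose other vertices are genuine, by (i). Lemma \ref{app:packing} shows that $v$ is a bot. It is adjacent to the genuine center, so $v\notin D$.
\end{proof}

We now bound the discrepancy between $U$ and $D\cap B$. Call an edge \emph{exceptional} if one endpoint lies in $U$ and the other lies in $U$ or is genuine. Let $R$ be the set of endpoints of exceptional edges. We work under the condition
\begin{equation}\label{eq:regime}
m\geq n^{3/4},\qquad \nu\to\infty,\qquad 1\leq k\leq me^{c\nu/2}.
\end{equation}
It holds if $1\leq k\leq(1-\varepsilon)n$ for a fixed $\varepsilon>0$ and $\mu\to\infty$. It also holds if
\begin{equation}\label{eq:near}
1\leq k\leq n-n^{1-\delta},\qquad q\to0,\qquad \Lambda=O(1).
\end{equation}
Indeed, $\delta<1/4$, and $q\to0$ forces $\nu\to\infty$. If $k>m$, then $me^{-2\nu}\leq\Lambda=O(1)$, so eventually $\nu\geq\frac14\log n$. Hence $k/m\leq n^\delta\leq e^{4\delta\nu}=e^{c\nu/2}$.

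\begin{proposition}[Recovery up to detached vertices]\label{prop:structure}
Assume \eqref{eq:regime}. Then $\Exp_B|R|=o(\Lambda)$, and on $\calG$,
\begin{equation}\label{eq:sandwich}
\begin{gathered}
B\setminus(D\cup R)\subset F\subset B\setminus D,\\
D\setminus R\subset I\subset D.
\end{gathered}
\end{equation}
With $\calH=\calG\cap\{|F|\leq n/2\}$, one has
\begin{equation}\label{eq:loss}
|\Bh\mathbin{\triangle}B|\leq
\begin{cases}A+|R|&\text{on }\calH,\\ A'+|R|&\text{on }\calG\setminus\calH.\end{cases}
\end{equation}
If $k\leq m$, then $\calH=\calG$. If $k>m$, then
\begin{equation}\label{eq:switch}
P_B(\calH)\leq\frac{4kq}{k-m}=4q+\frac{4\Lambda}{k-m}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on the positions and put $\xi=(1-p)^{-N}\geq1+Np$. Each bot lies in $U$ with probability $q\xi$. These events are independent of each other, of the edges between bots, and of the edges from bots to genuine vertices that are not good. The conditional mean number of edges from $U$ to genuine vertices is therefore
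$$
kq\xi Np\leq kq\xi(\xi-1)\leq kq(\xi^2-1).
$$
The conditional mean number of edges inside $U$ is $\binom k2pq^2\xi^2$. Lemma \ref{lem:good} now gives $\Exp_B|U|\leq2kq$ and
$$
\Exp_B|R|\leq2kqe^{-c\nu}+2k^2pq^2.
$$
By \eqref{eq:regime}, $kq\leq\Lambda e^{c\nu/2}$ and $kp\leq\nu e^{c\nu/2}$. Hence
$$
\Exp_B|R|\leq2\Lambda\bigl(e^{-c\nu/2}+\nu e^{-(1-c)\nu}\bigr)=o(\Lambda).
$$

Work on $\calG$. A bot outside $F$ lies in $U$. If it is not detached, it has an exceptional edge. With Proposition \ref{prop:star}, this gives the first line of \eqref{eq:sandwich}. Since $G-F$ contains every genuine vertex, $I\subset D$. Let $v\in D\setminus I$. Then $v\notin F$, so $v$ has a neighbor outside $F$. That neighbor is a bot and hence lies in $U$. The vertex $v$ is genuine or lies in $U$, so $v\in R$. This proves the second line.

By \eqref{eq:sandwich}, the set $F\mathbin{\triangle}B$ is contained in $(D\cap B)\cup R$, and $(F\cup I)\mathbin{\triangle}B$ is contained in $(D\setminus B)\cup R$. This is \eqref{eq:loss}. Finally, $k-|U|\leq|F|\leq k$ on $\calG$. Thus $\calH=\calG$ if $k\leq m$. If $k>m$, then $\calH$ forces $|U|\geq(k-m)/2$, and Markov's inequality gives \eqref{eq:switch}.
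\end{proof}

The remaining ambiguity cannot be removed by any estimator.

\begin{proposition}[Limits for all estimators]\label{prop:lower}
For every $1\leq k\leq n-1$,
\begin{equation}\label{eq:lower1}
\Succ\leq\Exp_B\frac1{1+AA'}.
\end{equation}
Under \eqref{eq:regime}, one also has
\begin{align}
\Succ&\leq\Exp_B\binom{A+A'}{A}^{-1}+o(\Lambda),\label{eq:lower2}\\
\Loss&\geq\Exp_B\min\{A,A'\}-o(\Lambda).\label{eq:lower3}
\end{align}
\end{proposition}

\begin{proof}
Let $B$ be uniform among the sets of size $k$. It suffices to bound the average performance of an arbitrary estimator. For a fixed graph $\Gamma$ on $V$,
$$
\begin{aligned}
P_B(G=\Gamma)&=P_B(G-B=\Gamma-B)\\
&\quad\times p^{j}(1-p)^{\binom n2-\binom m2-j},
\end{aligned}
$$
where $j$ is the number of edges of $\Gamma$ that meet $B$. The first factor depends only on the isomorphism class of $\Gamma-B$.

Call two $k$-sets $B_1$ and $B_2$ equivalent if $G-B_1$ and $G-B_2$ have the same edge set. These two graphs are then isomorphic, so the two sets have the same likelihood. Let $\calE$ be the equivalence class of $B$. Given $(G,\calE)$, the set $B$ is uniform on $\calE$. Therefore $\Succ\leq\Exp|\calE|^{-1}$.

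Exchanging a detached bot with a detached genuine vertex gives an equivalent set. Hence $|\calE|\geq1+AA'$, which proves \eqref{eq:lower1}. An edge inside $D$ joins two detached bots and is exceptional. So if $R=\varnothing$, we may replace $B\cap D$ by any $A$-element subset of $D$ and stay in $\calE$. Since $P_B(R\neq\varnothing)\leq\Exp_B|R|=o(\Lambda)$, this proves \eqref{eq:lower2}.

For \eqref{eq:lower3}, let $W$ be the set of non-isolated vertices of $G-B$. Let $D^+$ be the set of vertices outside $W$ with no neighbor in $W$. Let $Z$ be the set of vertices of $D^+$ with no neighbor in $D^+$. All three sets are determined by $(G,\calE)$. Every $B_1\in\calE$ satisfies $V\setminus B_1\subset W\cup D^+$, and no vertex of $Z$ has a neighbor in $W\cup D^+$. Thus $\calE$ is invariant under permutations of $Z$.

Given $(G,\calE,B\setminus Z)$, the set $B\cap Z$ is therefore a uniform subset of $Z$ of known size $a$. Each vertex of $Z$ is misclassified with conditional probability at least $\min\{a,|Z|-a\}/|Z|$. Hence
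$$
\Loss\geq\Exp\min\{|Z\cap B|,|Z\setminus B|\}.
$$
It remains to check that $D\setminus R\subset Z$. Clearly $D\subset D^+$. A vertex $v\in D\setminus Z$ has a neighbor $b\in D^+$, which must be a bot. Good vertices lie in full cells and hence in $W$, so $b\in U$. The edge between $v$ and $b$ is then exceptional, and $v\in R$. The last minimum is thus at least $\min\{A,A'\}-|R|$.
\end{proof}

The two sides now meet.

\begin{theorem}[Sharp threshold for exact localization]\label{thm:threshold}
Let $d\geq2$ be fixed, let $p\to0$, and let $1\leq k\leq n-n^{1-\delta}$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Exact localization is possible, that is, $\Succ\to1$.
\item[(b)] $\min_{|B|=k}P_B(\Bh=B)\to1$.
\item[(c)] $\Lambda\to0$.
\item[(d)] $(n-k)p-\log\min\{k,n-k\}\to\infty$.
\end{enumerate}
For any $1\leq k\leq n-1$, if $\Lambda\to\infty$, then $\Succ\to0$. In the absence of bots, $P_0(\Bh=\varnothing)\to1$ whenever $\mu\to\infty$.
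\end{theorem}

\begin{proof}
When $\nu\leq3\log m$, we have $mp^2=\nu^2/m\to0$, so
\begin{equation}\label{eq:loglambda}
-\log\Lambda=\nu-\log\min\{k,m\}+o(1).
\end{equation}
When $\nu>3\log m$, both $-\log\Lambda$ and $\nu-\log\min\{k,m\}$ are at least $2\log m$. Thus (c) and (d) are equivalent. Clearly (b) implies (a).

Suppose that (c) fails, so that $\Lambda\geq\varepsilon>0$ along a subsequence. There $P_B(A\geq1)\geq1-e^{-\varepsilon}$. By Lemma \ref{lem:detached},
$$
P_B(A'\geq1)\geq\frac{(\Exp_BA')^2}{\Exp_B[(A')^2]}
$$
is also bounded away from zero. Independence and \eqref{eq:lower1} give
$$
\Succ\leq1-\tfrac12P_B(A\geq1)P_B(A'\geq1),
$$
so (a) fails.

Suppose that (c) holds. Then \eqref{eq:near} holds, and hence so does \eqref{eq:regime}. If $k\leq m$, then \eqref{eq:loss} gives
$$
P_B(\Bh\neq B)\leq P_B(\calG^c)+\Exp_BA+\Exp_B|R|,
$$
which is $(1+o(1))\Lambda+O(n^{-3})$. If $k>m$, it gives
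$$
P_B(\Bh\neq B)\leq P_B(\calG^c)+P_B(\calH)+\Exp_BA'+\Exp_B|R|,
$$
which is $O(\Lambda+n^{-3})$ by \eqref{eq:switch}. This proves (b).

If $\Lambda\to\infty$, Lemma \ref{lem:detached} and Chebyshev's inequality show that $A$ and $A'$ tend to infinity in probability. Then $\Succ\to0$ by \eqref{eq:lower1}. The last claim is Proposition \ref{prop:star} with $B=\varnothing$.
\end{proof}

\paragraph{Comparison with the clustering rule.}
The hypotheses of \cite{dipersio}, namely $k=o(n)$ and $\mu/\log n\to\infty$, imply (d). Since $\mu-\nu=(k-1)p$, condition (d) reduces for $k\leq n/\log n$ to
$$
\mu-\log k\longrightarrow\infty.
$$
The required degree is thus set by the size of the botnet. For instance, $k\sim\log n$ bots can be recovered as soon as $\mu-\log\log n\to\infty$. If $k/n\to\beta\in(0,1)$, a case not covered by the localization results of \cite{bet,dipersio}, the threshold lies at $\mu\sim(1-\beta)^{-1}\log n$.

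The same estimates describe the transition itself.

\begin{theorem}[Critical window]\label{thm:window}
Let $k\to\infty$ with $k\leq n-n^{1-\delta}$. Assume that
$$
\nu-\log\min\{k,m\}\to x\in\RR,\qquad
\frac{\min\{k,m\}}{\max\{k,m\}}\to\rho,
$$
and put $\lambda=e^{-x}$. Then
$$
\Succ\longrightarrow
\begin{cases}
e^{-\lambda},&\rho=0,\\[3pt]
\dfrac{e^{-\lambda}-\rho e^{-\lambda/\rho}}{1-\rho},&0<\rho<1,\\[8pt]
(1+\lambda)e^{-\lambda},&\rho=1.
\end{cases}
$$
If $\rho=0$, and in particular if $k=o(n)$, then $\Bh$ attains this limit.
\end{theorem}

\begin{proof}
By \eqref{eq:loglambda}, $\Lambda\to\lambda$. Hence \eqref{eq:near} holds and $P_B(R\neq\varnothing)\to0$. Consider the estimator that adds to $F$ a uniform subset of $I$ of size $k-|F|$, and returns $F$ if there is no such subset. On $\calG\cap\{R=\varnothing\}$, \eqref{eq:sandwich} gives $F=B\setminus D$ and $I=D$. The estimator is then correct with conditional probability $\binom{A+A'}{A}^{-1}$. Together with \eqref{eq:lower2}, this shows that
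$$
\Succ=\Exp_B\binom{A+A'}{A}^{-1}+o(1).
$$
By passing to subsequences, we may assume that $k\leq m$ for all $n$ or that $k>m$ for all $n$.

Let $\rho>0$ and put $\lambda'=\lambda/\rho$. By Lemma \ref{lem:detached}, $A$ and $A'$ converge to independent Poisson variables with means $\lambda$ and $\lambda'$, in some order. Therefore
$$
\Succ\longrightarrow e^{-\lambda-\lambda'}\sum_{j\geq0}\frac1{j!}\sum_{a=0}^j\lambda^a(\lambda')^{j-a}.
$$
The double sum equals $(\lambda'e^{\lambda'}-\lambda e^\lambda)/(\lambda'-\lambda)$ if $\rho<1$, and $(1+\lambda)e^\lambda$ if $\rho=1$. This gives the stated limits.

Let $\rho=0$. The number of detached vertices in the smaller class converges to a Poisson variable with mean $\lambda$, and the number in the larger class tends to infinity in probability. The inverse binomial coefficient equals one if the first number is zero, and it is at most $1/(A+A')$ if both are positive. Hence $\Succ\to e^{-\lambda}$. If $k>m$, then \eqref{eq:switch} gives $P_B(\calH)\to0$. In either case \eqref{eq:loss} gives $P_B(\Bh=B)\geq e^{-\lambda}-o(1)$.
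\end{proof}

Below the threshold errors are unavoidable, and $\Bh$ makes as few as possible.

\begin{theorem}[Minimax number of errors]\label{thm:loss}
Fix $\varepsilon>0$. Let $1\leq k\leq(1-\varepsilon)n$ and $\mu\to\infty$. Then
$$
\max_{|B|=k}\Exp_B|\Bh\mathbin{\triangle}B|=O(\Lambda+n^{-2})=o(k).
$$
If moreover $\Lambda\to\infty$, then both this maximum and $\Loss$ equal
$$
(1+o(1))\min\{k,n-k\}(1-p)^{n-k}.
$$
\end{theorem}

\begin{proof}
Condition \eqref{eq:regime} holds, $q\to0$, and $kq=O(\Lambda)$. The event $\calG^c$ contributes $O(n^{-2})$ to the expected loss. If $k\leq m$, then \eqref{eq:loss} bounds the rest by $\Exp_BA+\Exp_B|R|=(1+o(1))\Lambda$. If $k>m$, it bounds the rest by $\Exp_B(A+A'+|R|)=O(\Lambda)$. This proves the first claim.

Let $\Lambda\to\infty$. By Lemma \ref{lem:detached}, $A/(kq)$ and $A'/(mq)$ tend to one in $L^2$. Thus $\min\{A,A'\}/\Lambda\to1$ in probability, and \eqref{eq:lower3} gives $\Loss\geq(1-o(1))\Lambda$. The matching upper bound was just proved for $k\leq m$. For $k>m$, replacing $A$ by $kq$ and $A'$ by $mq$ in \eqref{eq:loss} changes the expectation by $o(\Lambda)$. By \eqref{eq:switch},
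$$
\begin{aligned}
\Exp_B|\Bh\mathbin{\triangle}B|&\leq mq+(k-m)qP_B(\calH)+o(\Lambda)\\
&\leq\Lambda+4kq^2+o(\Lambda)=(1+o(1))\Lambda,
\end{aligned}
$$
as required.
\end{proof}

When the genuine vertices are even fewer than $n^{1-\delta}$, a clique filter in the spirit of \cite{kahle} still locates the threshold to first order.

\begin{proposition}[Very large botnets]\label{prop:large}
Fix $\varepsilon\in(0,1)$ and let $n^\varepsilon\leq m\leq n/2$. If $\nu\geq(1+\varepsilon)\log m$, then $\Succ\to1$. If $\nu\leq(1-\varepsilon)\log m$, then $\Succ\to0$.
\end{proposition}

\begin{proof}
In the second case $mp^2\to0$, so $\Lambda=(1+o(1))me^{-\nu}\to\infty$, and Theorem \ref{thm:threshold} applies.

In the first case, choose $a\in(0,1)$ so small that $(1+\varepsilon)(1-a+a\log a)>1$. By Lemma \ref{app:binomial} and a union bound, with probability tending to one every genuine vertex has at least $a\nu/2$ genuine neighbors. A ball of radius $r$ is covered by $5^d$ balls of radius $r/2$. Every genuine vertex then lies in a clique of size $2j$, where $j=\lfloor a\nu/(4\cdot5^d)\rfloor$. Estimate $B$ by the set of vertices that lie in no such clique.

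A clique of size $2j$ that meets $B$ contains either $j$ bots, or a bot and $j$ genuine vertices. The expected number of cliques of $j$ bots is at most $(np^{(j-1)/2})^j$. For the second kind, choose a bot, a genuine neighbor of it, and $j-1$ common genuine neighbors of the two. Since $\nu/j=O(1)$, the expected number of such choices is at most
$$
n\nu\binom m{j-1}p^{2(j-1)}
\leq n^2\Bigl(\frac{e\nu p}{j-1}\Bigr)^{j-1}\leq n^2p^{(j-1)/2}.
$$
Both bounds tend to zero, because
$$
\varepsilon\log n\leq\log m=\log\nu+\log\frac1p=o\Bigl(j\log\frac1p\Bigr).
$$
So with probability tending to one, no bot lies in a clique of size $2j$.
\end{proof}

We finish with the cost of computing $\Bh$. The first step uses $O(n\Delta^2)$ adjacency queries. The second lists subsets of each neighborhood in order of increasing size and stops at size $\kh+1$. On $\calG$ this takes $O(n\Delta^{\kappa+1})$ queries, with $\kappa\leq3^d$. The third step is linear in the size of the graph. Under the assumptions of Proposition \ref{prop:star}, the running time is therefore polynomial with high probability. It is $n(\log n)^{O(1)}$ when $\mu=O(\log n)$, since then $\Delta=O(\log n)$ with high probability.

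\section{Discussion}
For a wide range of botnet sizes, the only obstruction to localization is a vertex with no genuine neighbor. Near and above the threshold, every other label can be read from the graph with high probability, with no knowledge of the model parameters. The numbers of detached bots and detached genuine vertices then determine the threshold and the critical window. Below the threshold they give the leading term of the minimax loss.

The results are asymptotic and concern fixed dimension. The constants $c$ and $\delta$ depend on the slack in an extremal packing and have not been optimized, and the exponent in the running time grows with $d$. The clustering rule of \cite{dipersio} is cheaper and comes with explicit finite-sample bounds, so it may be preferable on graphs of moderate size. Our lower bounds apply to all estimators. They do not decide how well a rule restricted to clustering coefficients can perform.

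Three questions remain. For $n^\varepsilon\leq n-k<n^{1-\delta}$, we have located the threshold only to first order, and we make no claim of efficiency there. For bounded expected degree, we have not determined the minimax loss. Finally, in growing dimension a typical neighborhood need not contain an extremal star, and a different certificate would be needed.

\section*{Data availability}
This work is purely mathematical and uses no data.

\appendix
\section{Auxiliary bounds and geometric facts}
The first two lemmas are quoted from the literature. The last two are elementary.

\begin{lemma}[Binomial bounds \cite{blm,penrose}]\label{app:binomial}
Let $Y$ be binomial with mean $y$. Then $\Exp e^{uY}\leq\exp\{y(e^u-1)\}$ for all real $u$. For $a\in(0,1)$,
$$
\Prob(Y\leq ay)\leq\exp\{-y(1-a+a\log a)\},
$$
and in particular $\Prob(Y\leq y/2)\leq e^{-y/8}$. For $x>0$, Bernstein's inequality gives
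$$
\Prob\bigl(|Y-y|>\sqrt{2yx}+2x/3\bigr)\leq2e^{-x}.
$$
With $x=5\log n$, a deviation larger than $4\sqrt{y\log n}+4\log n$ thus has probability at most $2n^{-5}$.
\end{lemma}

\begin{lemma}[Negative association \cite{joagdev}]\label{app:na}
A multinomial vector $(Y_1,\ldots,Y_M)$ is negatively associated. Consequently, if $\phi\geq0$ is nondecreasing, or if $\phi\geq0$ is nonincreasing, then
$$
\Exp\prod_{j=1}^M\phi(Y_j)\leq\prod_{j=1}^M\Exp\phi(Y_j).
$$
\end{lemma}

\begin{lemma}[Strict packing number]\label{app:packing}
One has $2\leq\kappa\leq3^d$, and there are $\eta\in(0,1)$ and $z_1,\ldots,z_\kappa$ satisfying \eqref{eq:packing}. An induced star of $G$ whose vertices are all genuine has at most $\kappa$ leaves.
\end{lemma}

\begin{proof}
Two antipodal points give $\kappa\geq2$. Balls of radius $1/2$ around the points of an admissible configuration are disjoint and lie in a ball of radius $3/2$, so $\kappa\leq3^d$. Take an extremal configuration, with minimum distance $\sigma>1$. Multiply it by $1-\eta$, where $\eta>0$ is so small that $(1-\eta)\sigma>1+2\eta$. This gives \eqref{eq:packing}.

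For a genuine induced star, translate the center to the origin and represent the leaves by vectors of norm at most $r$. Euclidean distances between representatives are at least the torus distances, which exceed $r$. Dividing by $r$ gives an admissible configuration.
\end{proof}

\begin{lemma}[Union of two balls]\label{app:union}
Let $r<1/10$. Two torus balls of radius $r$ whose centers are at distance greater than $r$ cover volume at least $3p/2$.
\end{lemma}

\begin{proof}
If the distance exceeds $2r$, the balls are disjoint. Otherwise represent the centers by $0$ and $x$, with $r<\|x\|\leq2r$. Both balls lie in the Euclidean ball of radius $3r<1/2$ about the origin, which projects injectively to the torus. The points $x+v$ with $\|v\|\leq r$ and $v\cdot x\geq0$ form half of the second ball. They have norm at least $\|x\|>r$, so they lie outside the first.
\end{proof}

\begin{thebibliography}{99}
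\bibitem{gilbert} E. N. Gilbert, Random plane networks, J. Soc. Indust. Appl. Math. \textbf{9}, 533 (1961).
\bibitem{penrose} M. Penrose, \emph{Random Geometric Graphs} (Oxford University Press, 2003).
\bibitem{bet} G. Bet, K. Bogerd, R. M. Castro, and R. van der Hofstad, Detecting a botnet in a network, Math. Stat. Learn., doi:10.4171/msl/23; arXiv:2005.10650.
\bibitem{dipersio} L. Di Persio, G. Bet, and Y. Outaleb, Local clustering tests and botnet localization in sparse random geometric networks, arXiv:2611.26487 (2026).
\bibitem{maheshwari} R. Maheshwari, J. Gao, and S. R. Das, Detecting wormhole attacks in wireless networks using connectivity information, in \emph{Proc. IEEE INFOCOM} (2007).
\bibitem{parthasarathy} S. Parthasarathy, D. Sivakoff, M. Tian, and Y. Wang, A quest to unravel the metric structure behind perturbed networks, arXiv:1703.05475 (2017).
\bibitem{galhotra} S. Galhotra, A. Mazumdar, S. Pal, and B. Saha, Community recovery in the geometric block model, arXiv:2206.11303 (2022).
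\bibitem{kahle} M. Kahle, M. Tian, and Y. Wang, Local cliques in ER-perturbed random geometric graphs, arXiv:1810.08383 (2018).
\bibitem{fernandez} M. Fernandez V and Y. Zhu, Spectral concentration and recovery in sparse high-dimensional random geometric graphs, arXiv:2607.14304 (2026).
\bibitem{gaudio} J. Gaudio, C. Guan, X. Niu, and E. Wei, Exact label recovery in Euclidean random graphs, arXiv:2407.11163 (2024).
\bibitem{bok} J. Bok, S. Li, and S. H. Yu, Detection of local geometry in random graphs: information-theoretic and computational limits, arXiv:2603.24545 (2026).
\bibitem{silber} A. Silber, M. Oren-Loberman, and W. Huleihel, Testing for a hidden geometry in random graphs, arXiv:2606.16715 (2026).
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{joagdev} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, Ann. Statist. \textbf{11}, 286 (1983).
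\end{thebibliography}

\end{document}
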